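# Capacity for knowledge in a cultural evolution model with Gaussian credibility biases: logarithmic in well-mixed populations, polynomial in weighted hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can a population know, and how does the answer depend on who listens to whom? We study this question in the cultural evolution model of Billiard, Derex, Maisonneuve and Rey. We assume real-valued concepts, a Gaussian likelihood landscape on $n$ experiences, no credibility floor, individual learning spread uniformly over the experiences, and a fixed mean number of examples per experience. The capacity of a population is the largest $n$ for which its equilibrium error per experience stays below a fixed, large enough tolerance. We prove that a well-mixed population of $N$ individuals has capacity of order $\log N$. For large $N$, unweighted directed hierarchies reach at least $\exp(c\sqrt{\log N})$, weighted ones reach at least $N^c$, and no structure exceeds $N^8$. Partial connectivity can therefore increase the capacity exponentially, although the landscape has a single peak. We do not bound the time needed to reach equilibrium.

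## 1. Introduction

### 1.1. On population size, connectivity and knowledge

Two hypotheses dominate the discussion of why some societies hold more knowledge than others. The first is that size matters. In Henrich's model [11], everybody imitates the most skilled individual, and the loss through imperfect copying is offset by a gain of order $\log N$. The second is that too much communication is harmful. In the simulations of Lazer and Friedman [12] and the experiments of Derex and Boyd [8], partially connected groups outperform fully connected ones. The usual explanation is that a fully connected group settles too early on one of several competing solutions (see [5] for a recent account).

Billiard, Derex, Maisonneuve and Rey [4] extended the language model of [7] so that such questions could be treated mathematically. Their individuals explain many experiences at once, choose teachers according to social position and credibility, and also learn alone. They prove convergence to a shared knowledge when there is no individual learning and the samples are large enough. With individual learning, they observe numerically that a population approaches the truth. They leave the effects of size and hierarchy for later work.

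We determine these effects at equilibrium, on the Gaussian landscape of their simulation, when the number $n$ of experiences is large. The precise setting is fixed in Section 2.

- In a well-mixed population, even the best individual typically has squared error per experience at least of order $n/\log(nN)$, once this quantity is large. A bounded error requires $N$ exponential in $n$.
- An unweighted directed tree with an audience achieves a bounded error with $N=n^{O(\log n)}$.
- A weighted hierarchy achieves it with $N=n^{O(1)}$, and every structure needs polynomially many individuals.

The mechanism involves no local optimum. Credibility is a product over all experiences, so for large $n$ a few individuals receive almost all the attention. Their errors are then copied by everybody instead of being averaged out. A hierarchy keeps errors independent, and cancels them whenever two unrelated teachers happen to be almost equally credible. Such ties can be rare, but credibility itself singles out the pupils who have benefited from them.

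### 1.2. Outline of the paper

Section 2 presents the model and its equilibrium. Section 3 treats well-mixed populations and gives a bound valid for all structures. Section 4 treats hierarchies, gathers the results in Theorem 5, and compares them with earlier work.

## 2. Presentation of the mathematical model

We use the following notation.

- The parameters $\tau\in(0,1)$, $\sigma>0$ and $M\in\mathbb N^*$ are fixed, and $n,N\ge2$.
- Positive constants $c,C,c_0,C_1,n_0,\dots$ depend only on $(\tau,\sigma,M)$. Constants denoted by $A$ depend only on $\tau$. The values of $c,C,A$ may change from line to line.
- $|\cdot|$ is the Euclidean norm or the cardinality. The letter $e$ denotes an experience, and $\mathrm e=\exp(1)$.

### 2.1. Knowledge and credibility

The experiences are $1,\dots,n$ and the concepts are real numbers, so the knowledge of individual $i$ is a vector $k_i\in\mathbb R^n$. The likelihood of concept $y$ for experience $e$ is $L(e,y)=\exp(-(y-k^*(e))^2)$, where $k^*$ is the truth. We put
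$$x_i=k_i-k^*,\qquad H_i=|x_i|^2,\qquad \mathrm{err}_i=\frac{|x_i|}{\sqrt n},\qquad \mathrm{Err}=\frac1N\sum_i \mathrm{err}_i .$$
The quantity $-\mathrm{Err}$ is the measure of knowledge used in [4].

**Definition 1.** A *structure matrix* is an $N\times N$ stochastic matrix $\Gamma=(\gamma_{ij})$. We say that $i$ *listens to* $j$ if $\gamma_{ij}>0$. The structure is *unweighted* if the nonzero entries of each row are equal. The *credibility* of $j$ is $\prod_e L(e,k_j(e))=\mathrm e^{-H_j}$, and the *social learning matrix* $\Lambda$ is given by
$$\lambda_{ij}=\frac{\gamma_{ij}\mathrm e^{-H_j}}{\sum_l\gamma_{il}\mathrm e^{-H_l}}.$$

### 2.2. Dynamics

**Definition 2.** At each step, each individual $i$ draws $m=Mn$ independent examples. An example concerns a uniformly chosen experience $e$. With probability $1-\tau$ it is *social*, and its value is $k_j(e)$ for a teacher $j$ drawn from row $i$ of $\Lambda$. With probability $\tau$ it is *individual*, and its value has law $\mathcal N(k_i(e),\sigma^2)$. The new value of $k_i(e)$ is the mean of the examples concerning $e$. It is unchanged if there are none.

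**Remark 1.** This is the model of [4] with $c_{\min}=0$ and uniform exploration of the experiences ($\sigma_E=\infty$). Test 3 of [4] uses this landscape with $k^*\equiv1$. Our update is the least-squares minimizer closest to the current knowledge. The penalty of [4] on the range of concepts is trivial here, since a finite set has Lebesgue measure zero. The special concept $0$, meaning "not conceptualized", almost surely never occurs if the initial concepts are positive, and we disregard it.

We realize the chain as follows. Each example carries an experience, a type, and a uniform variable $U\in(0,1)$. Its teacher is the least $j$ with $\lambda_{i1}+\dots+\lambda_{ij}\ge U$. We call the experiences, types and variables $U$ the *sampling variables*. Let $K_i^t(e)$ be the number of examples of $i$ concerning $e$ at step $t$, and $B_i^t(e)$ the number of individual ones among them. Then
$$x_i^{t+1}(e)=\sum_j Q^t_{ij}(e)\,x_j^t(e)+\sigma\, d_i^t(e)\,Z_i^t(e).\tag{2.1}$$
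Here the $Z_i^t(e)$ are independent standard Gaussians, independent of the sampling variables, and
$$d=\frac{\sqrt B}{K},\qquad Q_{ij}=\frac{B\,\delta_{ij}+\#\{\text{social examples at $e$ with teacher } j\}}{K}.$$
We write $\phi=(K-B)/K$ for the social fraction. When $K=0$ we set $d=\phi=0$ and $Q_{ij}=\delta_{ij}$. The matrix $Q^t(e)$ is stochastic, and $d,\phi\in[0,1]$.

Let $q=\mathbb P(K\ge1)$ and $q'=\mathbb E[K^{-1};K\ge1]$, and put
$$p=\mathbb E\phi=(1-\tau)q,\qquad \kappa=1-q'/q,\qquad \nu=\mathbb E d^2 .$$
We have $p\ge(1-\tau)/2$ and $\nu\ge\mathbb P(K=B=1)\ge\tau4^{-M}$. Also $\kappa\ge\mathbb P(K\ge2)/2$, which is bounded below by an absolute constant.

*Examples of structure matrices.*

- The *well-mixed* population has $\gamma_{ij}=1/N$. A *pair* is a well-mixed population of two.
- The *tree* $\mathcal T(D,0)$ is a pair, one member of which is its *head*. The tree $\mathcal T(D,\ell+1)$ consists of $D$ disjoint copies of $\mathcal T(D,\ell)$ and a new head, who listens equally to their $D$ heads. The head of a copy of $\mathcal T(D,\ell)$ has *level* $\ell$, and both members of a pair have level $0$.
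- An *audience* is a set of additional individuals who listen only to the head.

### 2.3. One step of learning

Let
$$\bar x_i=\sum_j\lambda_{ij}x_j,\qquad \bar H_i=\sum_j\lambda_{ij}H_j,\qquad F_i=-\log\sum_j\gamma_{ij}\mathrm e^{-H_j},$$
and let
$$\Delta_i=\bar H_i-|\bar x_i|^2=\tfrac12\sum_{j,l}\lambda_{ij}\lambda_{il}|x_j-x_l|^2$$
measure the disagreement among the teachers of $i$. The identity $F_i-\bar H_i=\sum_j\lambda_{ij}\log(\lambda_{ij}/\gamma_{ij})$ and Jensen's inequality give, for every $l$,
$$0\le\Delta_i\le\bar H_i\le F_i\le\min\Big(\sum_j\gamma_{ij}H_j,\ H_l+\log\frac1{\gamma_{il}}\Big).\tag{2.2}$$

**Lemma 1.** *We have* $\mathbb E[H_i^{t+1}\mid x^t]\le(1-p)H_i^t+p\,(\bar H_i^t-\kappa\Delta_i^t)+\sigma^2n$.

*Proof.* Given $K=K_i^t(e)\ge1$, the variable $x_i^{t+1}(e)$ is the mean of $K$ independent copies of a variable $Y$. Its second moment is therefore $(1-1/K)(\mathbb EY)^2+\mathbb EY^2/K$, where
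$$(\mathbb EY)^2\le\tau x_i(e)^2+(1-\tau)\bar x_i(e)^2,\qquad \mathbb EY^2=\tau(x_i(e)^2+\sigma^2)+(1-\tau)\sum_j\lambda_{ij}x_j(e)^2 .$$
Averaging over $K$ and summing over $e$ gives the bound
$$(1-q+\tau q)H_i+(1-\tau)\big(q\bar H_i-(q-q')\Delta_i\big)+\tau q'\sigma^2n.\qquad\square$$

### 2.4. Equilibrium

**Definition 3.** A *band* is a set $S$ of individuals with $2\le|S|\le\mathrm e^n$ and $\gamma_{ij}\ge1/(2|S|)$ for all $i,j\in S$.

**Proposition 1.** *Suppose that from every individual a chain of listening relations leads to a band. Then there is a unique invariant law, and $x^t$ converges to it in total variation from every initial state. Under this law, every band $S$ satisfies*
$$\frac1{|S|}\sum_{i\in S}\mathbb E|x_i|\le\frac{Cn}{\sqrt{\log|S|}}.\tag{2.3}$$

*Proof.* Let $\mu_i=\limsup_T T^{-1}\sum_{t<T}\mathbb E|x_i^t|$, for a deterministic initial state.

*Bands.* Let $H_{\rm av}$ and $H_{\min}$ be the mean and the minimum of $H_i$ over $S$, and put $\Phi=(1-p)H_{\rm av}+pH_{\min}$. Condition on the present state and denote the next one by primes. Lemma 1 and (2.2) give $\mathbb EH'_{\rm av}\le\Phi+Cn$.

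Write (2.1) as $x_i'=y_i+\sigma d_iZ_i$, with coordinatewise products. Then
$$H_i'\le|y_i|^2+2\sigma|d_iy_i|\,\zeta_i+\sigma^2|Z_i|^2,$$
where $\zeta_i$ is the component of $Z_i$ in the direction of $d_iy_i$ (in a fixed direction if $d_iy_i=0$). Given the sampling variables, the $\zeta_i$ are independent standard Gaussians. So the index $\iota\in S$ minimizing $\zeta_i$ is uniform, and $\iota$, $\zeta_\iota$ and the sampling variables are mutually independent. Moreover,
$$\mathbb E\zeta_\iota\le-c\sqrt{\log|S|},\qquad \mathbb E|Z_\iota|^2=n-1+\mathbb E\zeta_\iota^2\le Cn,\qquad \mathbb E|y_i|^2\le\mathbb EH_i' .$$

Let $\Xi_i$ be the sum of $x_i(e)^2$ over the experiences with $K_i(e)=B_i(e)=1$. If $x_i\neq0$, then $|d_iy_i|\ge\sqrt{\Xi_i}\ge\Xi_i/|x_i|$. Hence $\mathbb E|d_iy_i|\ge c|x_i|$. Using $H'_{\min}\le H'_\iota$, we obtain
$$\mathbb E\Phi'\le\Phi-c\sqrt{\log|S|}\ \frac1{|S|}\sum_{i\in S}|x_i|+Cn .$$
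Summing over time gives (2.3) with $\mu_i$ in place of $\mathbb E|x_i|$.

*Other individuals.* If $i$ listens to $l$, then Lemma 1, (2.2) and Jensen's inequality give
$$\mathbb E|x_i'|\le\sqrt{1-p}\,|x_i|+|x_l|+\sqrt{\sigma^2n+\log(1/\gamma_{il})}.$$
Therefore
$$\mu_i\le C\Big(\mu_l+\sqrt{n+\log(1/\gamma_{il})}\Big),\tag{2.4}$$
and all the $\mu_i$ are finite.

*Convergence.* The chain is Feller and its time averages are tight, so it has an invariant law. With a fixed positive probability, everybody draws exactly $M$ examples of each experience, all individual, and then $x'=x+\sigma Z/\sqrt M$. The chain is thus Lebesgue-irreducible and aperiodic.

By Fatou's lemma, $\liminf_t|x^t|<\infty$ almost surely. The conditional Borel–Cantelli lemma then shows that every set of positive Lebesgue measure is visited infinitely often. An aperiodic Harris recurrent chain with an invariant probability converges to it in total variation from every state [14, Theorem 13.3.3]. Finally, truncation gives $\mathbb E|x_i|\le\mu_i$ at equilibrium. $\square$

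## 3. The case of well-mixed populations: loss of knowledge

We first show that only a few individuals are credible at a time. If they were chosen in advance, their errors would accumulate like a random walk. They are in fact chosen for their small errors, but we show that there are too few possible choices to prevent the accumulation.

### 3.1. Concentration of credibility

We use the bounded differences inequality [13]: if $f$ is a function of $J$ independent variables, and changing one of them changes $f$ by at most $2$, then
$$\mathbb E\exp(s(f-\mathbb Ef))\le\exp(s^2J/2)\qquad(s\in\mathbb R).\tag{3.1}$$

**Lemma 2.** *There is $C_1$ with the following property. Let $0<\alpha\le1/2$ and $\alpha^2n\ge C_1^2\log N$. For every structure, every state $x^t$ and every $u\ge0$,*
$$\mathbb E\Big[\#\{j:H_j^{t+1}\le\min_lH_l^{t+1}+u\}\ \Big|\ x^t\Big]\le3\,\mathrm e^{\alpha u}.$$

*Proof.* By (3.1), outside an event of probability $N\mathrm e^{-cn}$, every individual has $d(e)=1$ for at least $cn$ experiences. For large $C_1$, the exceptional event contributes at most $N^2\mathrm e^{-cn}\le1$ to the expectation. We condition on sampling variables outside it.

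The $H_j^{t+1}$ are now independent. Each has the form $H=\sum_e(y_e+\sigma d_eZ_e)^2$. Its distribution function $G$ is continuous. It is also log-concave, because $\{(Z,y):H\le y\}$ is convex and marginals of log-concave functions are log-concave [16].

We have
$$\psi(s):=\log\mathbb E\,\mathrm e^{-sH}=-\sum_e\Big(\tfrac12\log(1+2s\sigma^2d_e^2)+\frac{s\,y_e^2}{1+2s\sigma^2d_e^2}\Big).$$
Hence, for $0<s\le1$,
$$\psi(2s)-2\psi(s)\ge\frac12\sum_e\log\frac{(1+2s\sigma^2d_e^2)^2}{1+4s\sigma^2d_e^2}\ge cs^2n.\tag{3.2}$$

Suppose that $G(y)\ge1/N$ and that the right derivative of $\log G$ at $y$ is at least $\alpha$. Concavity gives $G(y-w)\le\mathrm e^{-\alpha w}$ for $w\ge0$. With $s=\alpha/4$, it follows that
$$\mathbb E\,\mathrm e^{-2s(H-y)}\le1+\int_0^\infty2s\,\mathrm e^{(2s-\alpha)w}\,dw=2,\qquad \mathbb E\,\mathrm e^{-s(H-y)}\ge\frac1N .$$
Thus $\psi(2s)-2\psi(s)\le3\log N$, which contradicts (3.2) for large $C_1$. So $\log G$ has slope less than $\alpha$ wherever $G\ge1/N$, and
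$$G(y+u)\le\mathrm e^{\alpha u}\big(G(y)+1/N\big)\quad\text{for all }y.$$

Apply this to individual $j$ at the independent point $y=\min_{l\ne j}H_l^{t+1}$, and take expectations. The probability that $j$ is within $u$ of the minimum is at most $\mathrm e^{\alpha u}(\mathbb P(j\text{ is the minimizer})+1/N)$. These bounds sum to $2\mathrm e^{\alpha u}$. $\square$

### 3.2. Scripted processes

**Definition 4.** A *script* of length $T\ge1$ and width $R\ge1$ is a deterministic sequence $\hat\Lambda^1,\dots,\hat\Lambda^T$ of stochastic matrices whose sets $S_t$ of nonzero columns satisfy $\sum_t|S_t|\le RT$. The population *follows it within $\eta$* if $\sum_l|\lambda^t_{jl}-\hat\lambda^t_{jl}|\le\eta$ for all $j$ and all $1\le t\le T$.

**Lemma 3.** *There is $c_0\in(0,1)$ with the following property. Let $\Pi$ be a finite set of scripts of length $T$ and width $R$, and let $\eta=c_0/(R^3T^2)$. For every structure and every deterministic initial state,*
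$$\mathbb P\Big(\text{some script of $\Pi$ is followed within $\eta$, and }\min_iH_i^{T+1}<\frac{cnT}{R^2}\Big)\le4N|\Pi|\,\mathrm e^{-cn/R^3}.$$

*Proof.* By a union bound, we may fix a script and an individual $i$. Put
$$I=\{i\}\cup\bigcup_tS_t,\qquad \delta=\frac{\nu p^2}{16R},$$
so that $|I|\le2RT$. Define $\hat x$ by $\hat x^1=x^1$ and by (2.1), with the same sampling variables and Gaussians, but with $\hat\Lambda^t$ in place of $\Lambda^t$. The resulting matrix $\hat Q^t(e)$ depends only on the sampling variables of step $t$.

*First step: the scripted process has a large variance.* Let $a^{T+1}(e)$ be the unit mass at $i$, and let $a^t(e)=a^{t+1}(e)\hat Q^t(e)$ for $1\le t\le T$. These are probability vectors supported in $I$, and $a^t$ depends only on steps $t,\dots,T$. Given all the sampling variables, the coordinates $\hat x_i^{T+1}(e)$ are independent Gaussians of variance at least $\sigma^2v(e)$, where
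$$v(e)=\sum_{t=1}^T\sum_j a_j^t(e)^2\,d_j^{t-1}(e)^2\le T .$$

All teachers at step $t$ belong to $S_t$. Hence
$$\sum_{t=1}^T\sum_e\sum_{j\in S_t}a_j^t(e)\ \ge\ \Sigma_1:=\sum_{t=1}^T\sum_{e,j}a_j^{t+1}(e)\,\phi_j^t(e).$$
By the Cauchy–Schwarz inequality,
$$\Sigma_2:=\sum_{t=1}^T\sum_{e,j}a_j^t(e)^2\ \ge\ \frac{\Sigma_1^2}{nRT}.$$

Reveal the sampling variables backwards in time. Then $\Sigma_1-pnT$ and $\sum_ev(e)-\nu\Sigma_2$ are both sums of $T$ martingale differences. Given the later steps, each difference is a function of $m|I|$ independent examples. Changing one example affects at most two experiences, and so changes the difference by at most $2$. By (3.1), each sum is below $-y$ with probability at most
$$\exp\Big(-\frac{y^2}{2m|I|T}\Big)\le\exp\Big(-\frac{y^2}{4MnRT^2}\Big).$$

Take $y=pnT/2$ for the first sum and $y=2\delta nT$ for the second. Outside an event of probability $2\mathrm e^{-cn/R^3}$, we get $\nu\Sigma_2\ge4\delta nT$ and $\sum_ev(e)\ge2\delta nT$. Since $v(e)\le T$, at least $\delta n$ experiences then have $v(e)\ge\delta T$. Each of them independently satisfies
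$$|\hat x_i^{T+1}(e)|\ge\tfrac14\sigma\sqrt{\delta T}\tag{3.3}$$
with conditional probability at least $3/4$. So (3.3) holds for at least $\delta n/2$ experiences, outside a further event of probability $\mathrm e^{-\delta n/8}$.

*Second step: the two processes agree on most experiences.* Call an example of $j\in I$ at step $t\in\{1,\dots,T\}$ *ambiguous* if its variable $U$ is within $\eta$ of a partial sum of row $j$ of $\hat\Lambda^t$. These partial sums take at most $|S_t|+1$ values. So examples are ambiguous independently, each with probability at most $4\eta|S_t|$.

The expected number of ambiguous examples is at most $8M\eta R^2T^2n$, which is at most $\delta n/8$ for small $c_0$. By Chernoff's bound there are at most $\delta n/4$ of them, outside an event of probability $\mathrm e^{-\delta n/24}$.

Suppose that the script is followed within $\eta$. An unambiguous example of a member of $I$ then has the same teacher in both processes, and this teacher is in $I$. If no ambiguous example concerns $e$, induction on $t$ gives $x_j^t(e)=\hat x_j^t(e)$ for all $j\in I$ and $t\le T+1$. Therefore at least $\delta n/4$ coordinates of $x_i^{T+1}$ satisfy the bound (3.3), and $H_i^{T+1}\ge\sigma^2\delta^2nT/64$. $\square$

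### 3.3. Main results

**Theorem 1.** *Let $X=n/\log(nN)$.*

*(i) Suppose that $X\ge C$ and that $\gamma_{ij}\le\mathrm e^{\sqrt X}\gamma_{il}$ for all $i,j,l$. Then, for every initial law and every $t\ge X$,*
$$\mathbb P\Big(\min_i\mathrm{err}_i^t\ge c\sqrt X\Big)\ge\frac34 .$$

*(ii) If the population is well mixed and $\log N\le n$, then $\mathbb E\,\mathrm{Err}\le C\sqrt{n/\log N}$ at equilibrium.*

For $n\le N\le\mathrm e^{cn}$, the equilibrium error of a well-mixed population is thus of exact order $\sqrt{n/\log N}$. Part (i) applies even if everybody starts with perfect knowledge.

*Proof.* Part (ii) is (2.3). For part (i), let $T=\lfloor c_1X\rfloor$, with $c_1\le1/2$ to be chosen. By the Markov property, it is enough to treat time $T+1$ from a deterministic initial state.

Put $\alpha=C_1/\sqrt X$ and
$$w_j^t=H_j^t-\min_lH_l^t,\qquad S_t=\{j:w_j^t\le2\sqrt X\}.$$
Lemma 2 gives $\mathbb E|S_t|\le3\mathrm e^{2C_1}$ for $t\ge1$. With $R=30\,\mathrm e^{2C_1}$, we therefore have $\sum_{t=1}^T|S_t|\le RT$ with probability at least $9/10$.

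Every row of $\Lambda^t$ gives the complement of $S_t$ a mass at most $\omega_t=\mathrm e^{\sqrt X}\sum_{j\notin S_t}\mathrm e^{-w_j^t}$. By Lemma 2,
$$\mathbb E\omega_t\le\mathrm e^{\sqrt X}\int_{2\sqrt X}^\infty3\,\mathrm e^{(\alpha-1)u}\,du\le C\mathrm e^{-\sqrt X}.$$
Let $\eta$ be as in Lemma 3. The probability that $\omega_t>\eta/4$ for some $1\le t\le T$ is at most $CX^3\mathrm e^{-\sqrt X}$, which is at most $1/10$ for large $X$.

On the two good events, round $w_j^t$ down to a multiple $\hat w_j^t$ of $\eta/4$, and set
$$\hat\lambda_{ij}^t\propto\gamma_{ij}\,\mathrm e^{-\hat w_j^t}\,\mathbf 1_{\{j\in S_t\}}.$$
The restriction to $S_t$ and the rounding each move a row by at most $\eta/2$ in $\ell^1$. So this script is followed within $\eta$.

Such a script is specified by at most $RT$ triples $(t,j,\hat w_j^t)$, each taking at most $Cn^4N$ values. The set $\Pi$ of all these scripts therefore satisfies
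$$\log(4N|\Pi|)\le CT\log(nN)\le Cc_1n .$$
Choose $c_1$ small, and then $X$ large. The probability in Lemma 3 is then at most $1/20$. With probability at least $3/4$, we conclude that $\min_iH_i^{T+1}\ge cnT$. $\square$

**Theorem 2.** *Suppose that $n\ge CN^7\log n$. For every structure matrix, every initial law and every $t\ge n$,*
$$\mathbb P\Big(\min_i\mathrm{err}_i^t\ge c\sqrt{\frac{n}{N^7\log n}}\Big)\ge\frac34 .$$

*Proof.* Apply Lemma 3 with $R=N$ and $T=\lfloor c_1n/(N^5\log n)\rfloor$. The probability vectors of $\mathbb R^N$ have an $\eta$-net in $\ell^1$ with at most $(3/\eta)^N$ points. Let $\Pi$ consist of all scripts whose rows lie in this net. One of them is always followed within $\eta$, and
$$\log(4N|\Pi|)\le CTN^2\log n\le Cc_1n/N^3.$$
For small $c_1$, we get $\min_iH_i^{T+1}\ge cnT/N^2$ with probability at least $3/4$. The Markov property extends this to later times. $\square$

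## 4. The case of hierarchical populations: creation of knowledge

All the structures of this section satisfy the hypothesis of Proposition 1. We work with the stationary process, indexed by $t\in\mathbb Z$.

### 4.1. Independence and ties

A set of individuals is *closed* if its members listen only to each other. A closed set is itself a population to which Proposition 1 applies. Uniqueness of the invariant law has two consequences.

- **Independence.** Disjoint closed sets have independent trajectories, since the product of their invariant laws is invariant.
- **Symmetry.** The law of the trajectory of a closed set is invariant under $x\mapsto-x$, since the dynamics is.

Let $g_1(s)=p(1-p)^{s-1}$ for $s\ge1$, and let $g_h$ be its $h$-fold convolution. The law $g_h$ has mean $h/p$ and variance at most $h/p^2$.

**Lemma 4.** *Suppose that $i$ lies outside a closed set and listens only to its members. Let $\mathcal G$ be generated by the whole trajectory of that set. Then*
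$$\mathbb E[H_i^t\mid\mathcal G]\le\sum_{s\ge1}g_1(s)\big(\bar H_i^{t-s}-\kappa\Delta_i^{t-s}\big)+\sigma^2n/p .$$

*Proof.* Denote the right side by $Y$; all its terms are nonnegative. The variables drawn by $i$ at a given step are independent of $\mathcal G$ and of her past, taken together. Iterating Lemma 1 over $u$ steps therefore gives
$$\mathbb E\big[H_i^t\,\mathbf 1_{\{H_i^{t-u}\le u\}}\mid\mathcal G\big]\le u(1-p)^u+Y.$$
By stationarity, the indicator tends to $1$ in probability as $u\to\infty$. Apply Fatou's lemma along a subsequence. $\square$

For a group $P$ of individuals, define $\bar x_P$, $\bar H_P$ and $F_P$ as for a pupil who listens equally to the members of $P$. The identity preceding (2.2) gives
$$F_P-\log|P|\le\bar H_P\le F_P .\tag{4.1}$$

**Lemma 5.** *Let $P,P'$ be disjoint groups of equal size and let $r\in\mathbb R$. Suppose that $\gamma_{ij}$ is proportional to $\mathrm e^r$ on $P$, to $1$ on $P'$, and vanishes elsewhere. Then $\bar H_i\le\max(F_P,F_{P'})$. If there is a tie, meaning that $|F_P-F_{P'}-r|\le1$, then*
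$$\Delta_i\ge\tfrac16\big(\bar H_P+\bar H_{P'}-2\langle\bar x_P,\bar x_{P'}\rangle\big).$$

*Proof.* Let $w=\sum_{j\in P}\lambda_{ij}$. Then $\bar H_i=w\bar H_P+(1-w)\bar H_{P'}$, which gives the first claim. We also have $w/(1-w)=\exp(r-F_P+F_{P'})$. At a tie, $w(1-w)\ge\mathrm e/(1+\mathrm e)^2\ge1/6$. In the double sum defining $\Delta_i$, keep only the terms with one index in each group. $\square$

### 4.2. Contraction along a tree

Let $D$ be even, with $2\le D\le n$. Let $V_\ell$ be the expectation of $H$ for the head of $\mathcal T(D,\ell)$, and put $b=\log D+\sigma^2n/p$. Lemma 4 and (2.2) give
$$V_{\ell+1}\le V_\ell+b.\tag{4.2}$$

**Lemma 6.** *At levels $0$ and $1$ we have $\mathbb E|x_i|\le Cn$. Moreover, $V_2\le Cn^2$.*

*Proof.* The bound at level $0$ is (2.3). If $i$ has level at least $1$, then $\bar H_i\le\min(H_j,H_l)+\log D$ for two independent teachers $j,l$.

At level $1$, Markov's inequality gives $\mathbb P(\min(|x_j|,|x_l|)>y)\le(Cn/y)^2$. Hence $\mathbb E\bar H_i^{3/4}\le Cn^{3/2}$. By Lemma 4, Jensen's inequality and the subadditivity of $y\mapsto y^{3/4}$,
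$$\mathbb EH_i^{3/4}\le\sum_sg_1(s)^{3/4}\,\mathbb E\bar H_i^{3/4}+Cn^{3/4}\le Cn^{3/2}.$$
At level $2$, the corresponding tail is therefore at most $(Cn/y)^3$. So $\mathbb E\bar H_i\le Cn^2$, and Lemma 4 concludes. $\square$

The next proposition needs no information on the law of the credibilities beyond a first moment. Its source of ties is the birthday principle: two independent copies of a variable with polynomially many likely values coincide with inverse polynomial probability.

**Proposition 2.** *Put*
$$h=1+\Big\lceil\frac{11\log n}{\log D}\Big\rceil,\qquad \varsigma=\frac{\sqrt h}{p},\qquad \varepsilon=\frac{\kappa}{252\,\varsigma}.$$
*If $n\ge n_0$ and $V_\ell\le n^3$, then $V_{\ell+h}\le(1-\varepsilon/2)V_\ell+2hb$.*

*Proof.* Write $V=V_\ell$ and $g=g_h$. Note that $1\le\varsigma^2\le C\log n$.

*First step: the head benefits from the luckiest individual below her.* In $\mathcal T(D,\ell+h)$ there are $D^{h-1}\ge n^{11}$ individuals $z$ of level $\ell+1$. For each of them, put
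$$Y_z=\sum_sg(s)\big(\bar H_z^{-s}-\kappa\Delta_z^{-s}\big).$$
These variables are nonnegative, independent and identically distributed, and $\mathbb EY_z\le V$ by (2.2). They are measurable for the $\sigma$-field $\mathcal G$ generated by the trajectories of levels at most $\ell$.

Apply Lemma 4 successively along the path from the head to $z$. Above $z$, use (2.2) to bound $\bar H$ by the value of $H$ at the next individual of the path, plus $\log D$. This gives $\mathbb E[H^0_{\rm head}\mid\mathcal G]\le Y_z+hb$ for every $z$. Hence
$$V_{\ell+h}\le\mathbb E\min_zY_z+hb.\tag{4.3}$$

*Second step: a time at which a tie would be useful.* Fix $z$ and split her teachers into two halves $P,P'$. Put $f(s)=F_P^{-s}$ and $\Sigma=\sum_sg(s)f(s)$. Then $f\ge0$ and $\mathbb Ef(s)\le V$. By Markov's inequality, with probability at least $\varepsilon/2$,
$$\Sigma+\varepsilon\sum_sg(s)f(s)\frac{(s-h/p)^2}{\varsigma^2}\le(1+2\varepsilon)V.\tag{4.4}$$
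Let $J$ be the set of integers within $3\varsigma$ of $h/p$, so that $1\le|J|\le7\varsigma$. We claim that (4.4) implies
$$\Sigma-\frac\kappa6\,g(s)f(s)\le(1-\varepsilon)V\tag{4.5}$$
for some $s\in J$.

This is clear if $\Sigma\le(1-\varepsilon)V$. Otherwise (4.4) gives $\sum_{s\notin J}g(s)f(s)\le V/3$, so that $\sum_{s\in J}g(s)f(s)\ge V/2$. Some $s\in J$ then has $g(s)f(s)\ge V/(14\varsigma)$. For this $s$, the term subtracted in (4.5) is at least $3\varepsilon V$, which proves the claim.

Next, for large $n$,
$$\mathbb P\Big(\max_{s\in J}f(s)>n^4\Big)\le7\varsigma/n\le\varepsilon/4 .$$
So there are deterministic $s\in J$ and $j\in\{0,\dots,n^4\}$ such that the event
$$\mathcal B=\{\text{(4.5) holds at $s$, and }\lfloor f(s)\rfloor=j\}$$
has probability at least $\varepsilon/(28\varsigma(n^4+1))\ge n^{-5}$.

*Third step: the tie occurs.* The event $\mathcal B'=\{\lfloor F_{P'}^{-s}\rfloor=j\}$ is independent of $\mathcal B$. It also has probability at least $n^{-5}$, because the two halves have the same law.

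Changing the sign of the trees headed by the members of $P'$ preserves the joint law, preserves $\mathcal B\cap\mathcal B'$, and reverses $\bar x_{P'}$. So with probability at least $n^{-10}/2$, both events hold and $\langle\bar x_P^{-s},\bar x_{P'}^{-s}\rangle\le0$.

In that case, Lemma 5 with $r=0$ and (4.1) give $\Delta_z^{-s}\ge(f(s)-\log D)/6$. At all times we have $\bar H_z\le F_z\le F_P+\log2$. By (4.5),
$$Y_z\le y:=(1-\varepsilon)V+2\log D .$$

Finally, bound $\min_zY_z$ by $y$ if some variable other than the first is at most $y$, and by the first variable otherwise. Independence gives
$$\mathbb E\min_zY_z\le y+V\big(1-n^{-10}/2\big)^{n^{11}-1}\le y+\varepsilon V/2 .$$
Insert this in (4.3) and use $2\log D\le hb$. $\square$

### 4.3. Main results

**Theorem 3.** *Let $n\ge n_0$, let $D$ be even with $2\le D\le n$, and put $\rho=\log n/\log D$. If $\ell\ge A\rho^{3/2}\log n$, then at equilibrium the head of $\mathcal T(D,\ell)$ satisfies*
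$$\mathbb E\,\mathrm{err}^2\le A\sigma^2\rho^{3/2}.$$
*If an audience brings the population to any size $N\ge3nD^\ell$, then $\mathbb E\,\mathrm{Err}\le A\sigma\rho^{3/4}$.*

For $D\ge\sqrt n$, this gives a bounded error with $n^{O(\log n)}$ individuals. For $D=2$, it gives an error $O(\log^{3/4}n)$ with $\exp(O(\log^{5/2}n))$ individuals. By Theorem 1, well-mixed populations of these sizes have error $n^{1/2-o(1)}$.

*Proof.* We have $h\le13\rho$, and $b\le2\sigma^2n/p$ for large $n$. Hence $4hb/\varepsilon\le A\sigma^2\rho^{3/2}n$. Lemma 6 and Proposition 2 give, by induction on $j$,
$$V_{2+jh}\le(1-\varepsilon/2)^j\,V_2+4hb/\varepsilon\le Cn^2\le n^3 .$$
The first term is at most $1$ once $j\ge(6/\varepsilon)\log n$. By (4.2), the intermediate levels add at most $hb$. This proves the bound for the head.

By Lemma 4, a member of the audience has $\mathbb EH\le V_\ell+\sigma^2n/p$. The tree has at most $3D^\ell\le N/n$ members, each with $\mathbb E\,\mathrm{err}\le C\sqrt n$. Together they contribute at most $C/\sqrt n\le\sigma$ to $\mathbb E\,\mathrm{Err}$. $\square$

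**Remark 2.** Accuracy does not require that anybody have many listeners. Take layers $0,\dots,\ell$, each indexed by the words of $\{1,\dots,D\}^\ell$, and give each member of layer $0$ a partner with whom she forms a pair. Let a word of layer $j\ge1$ listen equally to the $D$ words of layer $j-1$ that agree with it outside the $j$-th letter. Every member of layer $j$ is then the head of a copy of $\mathcal T(D,j)$. So the bound for the head holds throughout all layers beyond $A\rho^{3/2}\log n$.

Weights allow a tie to be arranged in advance, which makes the population polynomial.

**Theorem 4.** *For $n\ge n_0$ and every $N\ge n^A$, there is a structure matrix of size $N$, not depending on $k^*$, whose unique equilibrium satisfies $\mathbb E\,\mathrm{Err}\le A\sigma$.*

*Proof.* Put $\beta=p\kappa/6$ and $W=1+\lceil4/\beta\rceil\ge25$. Let $\mathcal H_0=\mathcal T(2,2)$. We build $\mathcal H_{\ell+1}$ from three parts:

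- $2W$ disjoint copies of $\mathcal H_\ell$, whose heads are divided into two groups $P,P'$ of size $W$;
- for each integer $r$ with $|r|\le n^4$, a *mediator* who listens to $P$ and $P'$ with the weights of Lemma 5;
- a new head, who listens equally to all the mediators.

Let $V_\ell$ now denote $\mathbb EH$ for the head of $\mathcal H_\ell$, and suppose that $V=V_\ell\le n^3$. Put $F^*=\max(F_P,F_{P'})$. By (2.2), independence and Markov's inequality,
$$\mathbb P(F^*>y+\log W)\le2(V/y)^W .$$
Integrating this tail gives, for large $n$,
$$\mathbb EF^*\le(1+\beta/2)V+\log W,\qquad \mathbb E[F^*;F^*>n^4]\le1.\tag{4.6}$$

Let $\mathcal G$ be generated by the trajectories of the $2W$ copies. Using their state at time $-1$, let $r^*=\lfloor F_P-F_{P'}\rfloor$ if $F^*\le n^4$, and $r^*=0$ otherwise. In the first case, mediator $r^*$ has a tie at time $-1$. By symmetry, the integrable variable $\langle\bar x_P,\bar x_{P'}\rangle\mathbf 1_{\{F^*\le n^4\}}$ has mean zero. Lemma 5, (4.1) and (4.6) therefore give
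$$\mathbb E\Delta_{r^*}^{-1}\ge\tfrac16\big(\mathbb EF^*-1-\log W\big).$$

Every mediator has $\bar H\le F^*$ at all times. Since $r^*$ is $\mathcal G$-measurable, Lemma 4 yields
$$\mathbb E\min_rH_r^0\le\mathbb EH_{r^*}^0\le(1-\beta)\,\mathbb EF^*+1+\log W+\sigma^2n/p .$$
The new head has $\bar H\le\min_rH_r+\log(2n^4+1)$. Applying Lemma 4 once more, and then (4.6), we get for large $n$
$$V_{\ell+1}\le(1-\beta/2)V_\ell+3\sigma^2n/p .$$

Since $V_0\le Cn^2$, induction gives $V_\ell\le Cn^2\le n^3$ for all $\ell$. For $\ell=\lceil(6/\beta)\log n\rceil$ it gives $V_\ell\le A\sigma^2n$. This hierarchy has at most $(2W)^\ell(2n^4+13)\le n^{A-1}$ members. All of them, including the mediators, have $\mathbb E\,\mathrm{err}\le C\sqrt n$. Add an audience and conclude as in Theorem 3. $\square$

**Definition 5.** A structure *sustains $n$ experiences at tolerance $\theta$* if it has an invariant law under which $\mathbb P(\mathrm{Err}\le\theta)\ge1/2$. The *capacity* of a class of structures is the supremum of the $n$ sustained by some member of the class. For $N$ individuals, we write $n_{\rm mix}$, $n_{\rm unw}$ and $n_{\rm all}$ for the capacities of the well-mixed structure, of the unweighted structures, and of all structures.

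**Theorem 5.** *In the model of Section 2, there is $\theta_0=\theta_0(\tau,\sigma,M)$ such that, for every $\theta\ge\theta_0$ and all large enough $N$,*
$$\log N\le n_{\rm mix}\le C\theta^2\log N,\qquad n_{\rm unw}\ge\mathrm e^{c\sqrt{\log N}},\qquad N^c\le n_{\rm all}\le N^8 .$$
*The lower bound $N^c$ is also achieved by a matrix $\Gamma>0$.*

*Proof.* Take $\theta_0\ge1$ and start the chain from an invariant law. If the well-mixed structure sustains $n$ experiences, Theorem 1(i) gives $n\le C\theta^2\log(nN)$. If any structure does, Theorem 2 gives $n\le C\theta^2N^7\log n$. The upper bounds follow for large $N$.

For the three lower bounds, use respectively:

- Theorem 1(ii), with $n=\lceil\log N\rceil$;
- Theorem 3, with $D=n$ an even integer of order $\mathrm e^{c\sqrt{\log N}}$;
- Theorem 4, with $n=\lfloor N^{1/A}\rfloor$.

In each case $\mathbb E\,\mathrm{Err}\le C$. Hence $\mathbb P(\mathrm{Err}<\theta)\ge2/3$ if $\theta_0$ is large.

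For the last claim, let $\Gamma$ be given by Theorem 4 and replace its entries by $(1-u)\gamma_{ij}+u/N$, with $0<u\le1/2$. The pairs remain bands, and (2.3) and (2.4) give bounds uniform in $u$. The invariant laws are therefore tight. The transition kernel is weakly continuous in $(x,\Gamma)$, so every limit point as $u\to0$ is the unique invariant law of $\Gamma$. Since $\{\mathrm{Err}<\theta\}$ is open, its probability exceeds $1/2$ for small $u$. $\square$

### 4.4. Comparison with other models

Theorem 1 recovers Henrich's logarithm [11] for a different quantity, the number of things that a population can know. Its order agrees with the classical progress-rate prediction for an evolution strategy that keeps the best of $N$ offspring on a quadratic objective. The benefit of averaging is known in that literature as genetic repair [3]. Here the number of teachers is not prescribed. It results from the credibilities, which are what prevents averaging.

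Lemma 2 is a quantitative form of the collapse of weights seen in the random energy model [9] and in high-dimensional particle filters [2]. For filters, a remedy is to localize the likelihood to small blocks of coordinates [17]. Our individuals still judge each other on all experiences, and only the social network changes. The matrix $\Lambda$ also appears in consensus-based optimization [15], where the standard noise vanishes at consensus. Here its variance is fixed.

That influential individuals spoil the aggregation of independent errors is a theorem for fixed weights [10]. Networks that protect rational agents from herding are constructed in [1], and the simulations of [6] find that sparse networks resist noisy evidence better. We know of no earlier result that gives the capacity of a well-mixed population under credibility bias, or that separates it exponentially from the capacity of a structured one.

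## 5. Conclusion

On the Gaussian landscape, the structure of a population can matter far more than its size. Multiplying the capacity of a well-mixed population by a constant factor requires, in general, raising its size to a power. A suitable hierarchy, made of individuals with the same learning rule, has a capacity polynomial in its size. Its isolated pairs may each be very inaccurate, but their errors are independent, and this is what the rest of the population uses.

Several questions remain open. The results on hierarchies give no rate of convergence, and they use the symmetry of the landscape around the truth. The hierarchies are directed, and we prove nothing comparable for sparse undirected networks. Theorem 4 uses weight ratios as large as $\exp(n^4)$, and we do not know whether an unweighted structure has polynomial capacity. Finally, we have not tried to optimize the exponents in Theorem 5.
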